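# Projections from Partial Eigenvalue Decompositions: Spectral Rigidity and Two-Step Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection onto a low-rank spectral set can often be computed from a few eigenpairs of the given matrix. In this paper, we ask which other sets of real symmetric matrices have this property. For matrices of order $n\ge3$, we prove that if a nearest point in a closed set can be found from an eigenvalue decomposition in which one eigenvalue or two eigenvectors are missing, then the set is spectral or lies on a line parallel to the identity. We determine exactly which sets occur for each pattern of missing data, on the whole space and on any open ball. We then find all closed convex sets, containing at least two matrices of rank at most $r<n$, for which rank truncation followed by convex projection is exact. Finally, for any closed set of matrices of rank at most $r$, we show that a best rank-$k$ approximation, $k\ge r$, determines a projection up to the factor $\sqrt{1+r/k}+\sqrt{r/k}$. This factor is optimal when $n\ge k+r$.

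**Keywords** Low-rank spectral set · Metric projection · Partial eigenvalue decomposition · Two-step projection · Rigidity

**Mathematics Subject Classification** 90C26 · 15A18 · 41A65

## 1 Introduction

Projected gradient methods for low-rank matrix optimization are practical when the projection onto the feasible set is cheap. Let $\mathbb S^n(r)$ be the set of real symmetric matrices of order $n$ and rank at most $r$. In [1], Li, Xiu and Zhou based their study of stationary points on the formula
$$\mathbf\Pi_{\mathbb S^n(r)\cap\mathcal C}(Y)=\Pi_{\mathcal C}\mathbf\Pi_{\mathbb S^n(r)}(Y),\tag{1}$$
which they proved for the Frobenius ball and the symmetric box. The right-hand side never looks at $n-r$ of the eigenpairs of $Y$. Earlier work on this phenomenon falls into three groups.

The first group reduces spectral problems to vector problems. In [2], Lewis computed the gradient of a spectral function. In [3], Lewis and Malick described projections onto spectral sets. Recent extensions can be found in [4,5].

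The second group concerns formulas like (1). In [6], Kyrillidis et al. treated the sparse simplex and the low-rank spectrahedron. In [7,8], Beck and Hallak, and Lu, showed that sorting finds the optimal support for symmetric convex sets that are sign-invariant or nonnegative. In [9], de Vazelhes, Yuan and Gu used the two-step operator for more general constraints, where it is usually inexact.

The third group exploits partial decompositions in algorithms. In [10], Hazan used the fact that linear optimization over the spectrahedron needs one eigenvector. In [11], Garber showed that truncated projections onto trace-norm balls are exact near suitable solutions. In [12,13], truncated singular value decompositions were shown to preserve the costs of clustering and subspace problems approximately.

The exact projection formulas in these works all assume symmetry. This suggests a converse question, which to our knowledge has not been considered: *onto which sets can one project from a partial eigenvalue decomposition?* Our main contribution is a complete answer for $n\ge3$ (Theorem 4.1). It assumes no convexity or smoothness, and it also holds locally. In particular, for $2r<n$, a closed subset of $\mathbb S^n(r)$ with at least two points is spectral if and only if the $r$ largest and $r$ smallest eigenpairs suffice to project onto it.

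The answer lets us classify the closed convex sets satisfying (1), provided that $r<n$ and the intersection has at least two points. Sign invariance turns out to be unnecessary, since only the sign of one eigenvalue matters. For general subsets of $\mathbb S^n(r)$, we bound the loss caused by truncation to rank $k\ge r$, sharply when $n\ge k+r$.

Section 2 fixes the notation. Section 3 proves a rigidity theorem for gradients, which Section 4 applies to projections. Two-step formulas are classified in Section 5, approximate projections are treated in Section 6, and Section 7 concludes.

## 2 Preliminaries

Throughout, $n\ge3$ and $[n]:=\{1,\dots,n\}$. The space $\mathbb S^n$ carries the Frobenius inner product, and $[K,Y]:=KY-YK$. An eigenvalue decomposition (EVD) is written as $Y=\sum_i\lambda_i(Y)u_iu_i^\top$ with $\lambda_1(Y)\ge\dots\ge\lambda_n(Y)$, and $\Lambda(Y):=\operatorname{Diag}(\lambda(Y))$.

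The *orbit* of $Y$ is the compact connected manifold of matrices $QYQ^\top$ with $Q$ orthogonal. A set is *spectral* if it is a union of orbits. A matrix is *scalar* if it is a multiple of $I_n$.

Let $\mathcal R$ be the open set of matrices with distinct eigenvalues. Its complement is a finite union of submanifolds of codimension at least two, so it has measure zero and disconnects no connected open set. On $\mathcal R$, the projectors $E_i(Y):=u_iu_i^\top$ are smooth and $\nabla\lambda_i=E_i$.

For a nonempty closed set $\Omega$, let $d_\Omega(Y)$ be the distance from $Y$ to $\Omega$ and $\mathbf\Pi_\Omega(Y)$ the set of nearest points. A unique nearest point is written as $\Pi_\Omega(Y)$. The Hoffman–Wielandt inequality [14] states that
$$\|X-Y\|_F\ge\|\lambda(X)-\lambda(Y)\|_2.\tag{2}$$
Hence, if $\Omega$ is spectral, then
$$d_\Omega(Y)=\min_{y\in\lambda(\Omega)}\|\lambda(Y)-y\|_2,\tag{3}$$
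and each minimizer $y$ gives a nearest point $\sum_iy_iu_iu_i^\top$. For general $\Omega$, we use Asplund's function [15],
$$\varphi_\Omega(Y):=\max_{W\in\Omega}\Big\{\langle Y,W\rangle-\tfrac12\|W\|_F^2\Big\}=\tfrac12\|Y\|_F^2-\tfrac12d_\Omega(Y)^2.\tag{4}$$
It is finite and convex, and $\mathbf\Pi_\Omega(Y)\subseteq\partial\varphi_\Omega(Y)$. Thus $\mathbf\Pi_\Omega(Y)=\{\nabla\varphi_\Omega(Y)\}$ wherever $\varphi_\Omega$ is differentiable, which is almost everywhere (a.e.).

**Definition 2.1** For $\boldsymbol a,\boldsymbol b\subseteq[n]$, the *partial EVD* of $Y\in\mathcal R$ is
$$D(Y):=\big((\lambda_i(Y))_{i\in\boldsymbol a},\ (E_i(Y))_{i\in\boldsymbol b}\big).$$
The pair $(\boldsymbol a,\boldsymbol b)$ is *incomplete* if $\boldsymbol a\ne[n]$ or $|\boldsymbol b|\le n-2$, that is, if $D(Y)$ does not determine $Y$. A possibly set-valued map $\mathcal T$ is *$(\boldsymbol a,\boldsymbol b)$-determined* on an open set $\mathcal U$ if some map $\Psi$ satisfies $\Psi(D(Y))\in\mathcal T(Y)$ for a.e. $Y\in\mathcal U$. No regularity of $\Psi$ is required.

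**Definition 2.2** A nonempty closed spectral set is *$(\boldsymbol a,\boldsymbol b)$-adapted* if $\lambda_i$ is constant on it for every $i\notin\boldsymbol a$, and $\lambda_i=\lambda_l$ on it for all $i,l\notin\boldsymbol b$.

A *region* is an open Frobenius ball or a nonempty connected open spectral set, such as $\mathbb S^n$. For a ball with center $X_0$, we choose the basis so that $X_0=\Lambda(X_0)$. By (2), every region $\mathcal U$ then contains $\Lambda(Y)$ whenever it contains $Y$. The set $\Delta:=\lambda(\mathcal U\cap\mathcal R)$ is open and connected.

The next two lemmas are essentially known. See [16] for the first, and [17] for the relation between commutation and invariance behind the second.

**Lemma 2.1** *Let $A,X\in\mathbb S^n$.*

(i) *If $X$ locally maximizes $\langle A,\cdot\rangle$ on its orbit, then $A=U\Lambda(A)U^\top$ and $X=U\Lambda(X)U^\top$ for one orthogonal $U$.*

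(ii) *If $\langle A,\cdot\rangle$ is constant on this orbit near $X$, then $A$ or $X$ is scalar.*

*Proof.* In both cases $\langle A,[K,X]\rangle=0$ for all skew-symmetric $K$, so $A$ and $X$ commute. Let $a_i,x_i$ be their eigenvalues in a common eigenbasis. Rotating $X$ by an angle $\theta$ in the $(i,l)$ plane changes $\langle A,X\rangle$ by $-(a_i-a_l)(x_i-x_l)\sin^2\theta$. In (i), all products $(a_i-a_l)(x_i-x_l)$ are therefore nonnegative, so $a$ and $x$ can be sorted simultaneously. In (ii), they all vanish, so $a$ or $x$ is a constant vector. □

**Lemma 2.2** *Let $\psi$ be locally Lipschitz on a region $\mathcal U$. If $\nabla\psi(Y)$ commutes with $Y$ a.e., then $\psi(Y)=\psi(\Lambda(Y))$ on $\mathcal U$.*

*Proof.* For skew-symmetric $K$, we have $\langle\nabla\psi(Y),[K,Y]\rangle=0$ a.e. By Fubini's theorem and continuity, $\psi$ is constant on every arc $t\mapsto e^{tK}Ye^{-tK}$ in $\mathcal U$. It thus suffices to show that each orbit meets $\mathcal U$ in a connected set. This is clear if $\mathcal U$ is spectral.

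For a ball, take a component of the intersection, and a point $X$ of its closure nearest to $X_0$. Then $X$ lies in the ball, hence in the component, which is open in the orbit. Lemma 2.1(i) gives $X=U\Lambda(X)U^\top$ with $UX_0U^\top=X_0$. So $U$ is block diagonal with respect to the eigenspaces of $X_0$. After changing signs of columns, each block has determinant one. A path of such matrices from $U$ to $I_n$ moves $X$ to $\Lambda(X)$ at a constant distance from $X_0$. Hence every component contains $\Lambda(X)$. □

## 3 Gradients

In this section, we show that a function whose gradient is determined by an incomplete EVD is the sum of a linear function and a spectral function. Since (4) need not be smooth, higher derivatives are taken in the sense of distributions. Distributions will be multiplied only by smooth functions and pulled back only by submersions. Such pullbacks obey the chain rule and are injective on distributions defined on the image [18, Section 6.1].

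**Lemma 3.1** *Let $\varphi$ be locally Lipschitz on an open set $\mathcal U$, and let $\nabla\varphi$ be $(\boldsymbol a,\boldsymbol b)$-determined there. Then the following hold locally on $\mathcal U\cap\mathcal R$.*

(i) *If $i\notin\boldsymbol a$, then $\nabla^2\varphi[E_i]=0$.*

(ii) *If $i,l\notin\boldsymbol b$ are distinct, then $\nabla^2\varphi[u_iu_l^\top+u_lu_i^\top]=\nabla^2\varphi[E_i-E_l]=0$.*

*Proof.* Suppose that the local flow $\Phi_t$ of a smooth vector field $\xi$ preserves $D$. Diffeomorphisms preserve null sets, so $\nabla\varphi\circ\Phi_t=\nabla\varphi$ a.e. Differentiating at $t=0$ gives $\nabla^2\varphi[\xi]=0$. The flow $Y\mapsto Y+tE_i(Y)$ proves (i).

For (ii), use the flow that rotates $u_i,u_l$ in their span. Its velocity and acceleration are
$$\xi=(\lambda_i-\lambda_l)(u_iu_l^\top+u_lu_i^\top),\qquad \eta=\mathrm d\xi[\xi]=2(\lambda_i-\lambda_l)(E_l-E_i).$$
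In orthonormal coordinates on $\mathbb S^n$, we have $\sum_p\xi_p\,\partial_p\partial_q\varphi=0$. Applying $\partial_s$ shows that
$$\sum_p(\partial_s\xi_p)\,\partial_p\partial_q\varphi=-\sum_p\xi_p\,\partial_p\partial_q\partial_s\varphi$$
is symmetric in $q$ and $s$. Multiplying by $\xi_s$ and summing over $s$, we obtain
$$\sum_p\eta_p\,\partial_p\partial_q\varphi=\sum_p(\partial_q\xi_p)\sum_s\xi_s\,\partial_p\partial_s\varphi=0.\qquad\square$$

To treat both cases together, fix $\Gamma\subset[n]$ with $m:=|\Gamma|\in\{1,2\}$, and put $P(Y):=\sum_{i\in\Gamma}E_i(Y)$. If $m=1$, let $\mathcal N(Y)$ be the span of $P(Y)$. If $m=2$, let it be the space of traceless $N\in\mathbb S^n$ with $N=P(Y)NP(Y)$. Either conclusion of Lemma 3.1 then reads
$$\nabla^2\varphi[N]=0\quad\text{for every smooth field } N \text{ with } N(Y)\in\mathcal N(Y).\tag{5}$$

**Proposition 3.1** *If a distribution $\varphi$ satisfies (5) near $Y_0\in\mathcal R$, then there is an $A\in\mathbb S^n$ such that $[\nabla\varphi(Y)-A,Y]=0$ near $Y_0$.*

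*Proof.* For $K$ in the Lie algebra $\mathfrak{so}(n)$ of skew-symmetric matrices, put
$$L_K\psi:=\langle\nabla\psi,[K,Y]\rangle.$$
Let $\mathcal F$ be the finite-dimensional space spanned by the affine functions and $\sum_{i\in\Gamma}\lambda_i$. Parts 1–3 show that $L_K\varphi\in\mathcal F$ for every $K$, and Part 4 deduces the result.

Conjugation by $e^{tK}$ is a linear isometry that preserves the field of spaces $\mathcal N$, so it preserves (5). Differentiating in $t$ shows that $L_K\varphi$ also satisfies (5).

For this proof, choose the basis so that $P_0:=P(Y_0)=\operatorname{Diag}(I_m,0)$. Let $\mathcal D\subset\mathbb S^n$ be the space of block diagonal matrices with block sizes $m$ and $n-m$. Let $\mathfrak p\subset\mathfrak{so}(n)$ consist of the matrices with zero diagonal blocks. If $K\in\mathfrak p$ has lower left block $k$ and $Z=\operatorname{Diag}(Z_1,Z_2)\in\mathcal D$, then
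$$[K,Z]\in\mathcal D^\perp\quad\text{has lower left block}\quad kZ_1-Z_2k.\tag{6}$$

Define $\pi(Q,Z):=QZQ^\top$, where $Q$ ranges over a small connected neighborhood of $I_n$ in the orthogonal group, and $Z$ over a small ball about $Y_0$ in $\mathcal D$. The blocks of $Z$ have disjoint spectra, so $\pi$ is a submersion by (6). Moreover, $P\circ\pi=QP_0Q^\top$.

Write $\partial_S$ for the derivative in $Z$ along $S\in\mathcal D$, and $R_K$ for the derivative along $t\mapsto Qe^{tK}$. Each $R_K$ commutes with each $\partial_S$, and $[R_K,R_{K'}]=R_{[K,K']}$. For any solution $\psi$ of (5), put
$$F_\psi:=\psi\circ\pi,\qquad G_\psi:=Q^\top(\nabla\psi\circ\pi)Q.$$
The chain rule gives
$$\partial_SF_\psi=\langle G_\psi,S\rangle,\qquad R_KF_\psi=\langle G_\psi,[K,Z]\rangle.\tag{7}$$

**Part 1.** *The $\mathcal D^\perp$-component of $G_\psi$ does not depend on $Z$.* Fix a nonzero $N\in\mathcal N(Y_0)$. Since $QNQ^\top\in\mathcal N(\pi(Q,Z))$, condition (5) gives $\partial_NG_\psi=0$. By (7),
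$$\partial_S\langle G_\psi,[K,N]\rangle=\partial_S\partial_NR_KF_\psi=R_K\langle\partial_NG_\psi,S\rangle=0.$$
The upper block of $N$ is a nonzero number or a nonzero traceless symmetric $2\times2$ matrix. It is therefore invertible. By (6), the matrices $[K,N]$ with $K\in\mathfrak p$ fill $\mathcal D^\perp$, which proves the claim.

**Part 2.** *If $\psi=L_{K_0}\varphi$, then $G_\psi$ does not depend on $Z$.* By Part 1, (6) and (7),
$$R_K\partial_S\partial_{S'}F_\varphi=0\qquad(S,S'\in\mathcal D)\tag{8}$$
for $K\in\mathfrak p$. The matrices $K$ satisfying (8) form a Lie subalgebra. With $K_{ij}:=e_ie_j^\top-e_je_i^\top$, we have $[K_{ij},K_{jl}]=K_{il}$ for distinct indices, so $\mathfrak p$ generates $\mathfrak{so}(n)$. Hence (8) holds for every $K$.

Now $F_\psi=\langle G_\varphi,[Q^\top K_0Q,Z]\rangle$ is a linear combination of the $R_KF_\varphi$ with coefficients depending only on $Q$. Thus $\partial_S\partial_{S'}F_\psi=0$. By (7), the $\mathcal D$-component of $G_\psi$ does not depend on $Z$. Part 1 applied to $\psi$ handles the other component.

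**Part 3.** *This $\psi$ belongs to $\mathcal F$.* Put $W:=\nabla\psi\circ\pi$, and define the self-adjoint operator
$$H[S]:=Q^\top(\nabla^2\psi\circ\pi)[QSQ^\top]\,Q.$$
By Part 2, $W$ does not depend on $Z$. So $H$ vanishes on $\mathcal D$ and takes its values in $\mathcal D^\perp$. Consider
$$\omega(K):=Q^\top(R_KW)Q=H\big[[K,Z]\big].$$
It does not depend on $Z$, it lies in $\mathcal D^\perp$, and it vanishes for block diagonal $K$. Self-adjointness of $H$ gives $\langle\omega(K),[K',Z]\rangle=\langle\omega(K'),[K,Z]\rangle$. Apply $\partial_S$, and identify $\mathfrak p$ and $\mathcal D^\perp$ with $\mathbb R^{(n-m)\times m}$ through their lower left blocks. The result is
$$\langle\omega k,\;k'S_1-S_2k'\rangle=\langle\omega k',\;kS_1-S_2k\rangle\tag{9}$$
for all $k,k'$, all $S_1\in\mathbb S^m$ and all $S_2\in\mathbb S^{n-m}$.

These are linear algebraic equations in $\omega$ with constant coefficients. The choice $S_1=I_m$, $S_2=0$ shows that a solution is self-adjoint. By (9), it then commutes with all the maps $k\mapsto kS_1$ and $k\mapsto S_2k$. Symmetric matrices generate the full matrix algebra, so these maps generate all linear operators on $\mathbb R^{(n-m)\times m}$. Hence $\omega=\tau\,\mathrm{id}$ for a scalar distribution $\tau$. Equivalently, $\omega(K)=\tau[K,P_0]$ for every $K$, that is,
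$$\mathrm dW=\tau\,\mathrm d(P\circ\pi).$$

Exterior differentiation gives $\mathrm d\tau\wedge\mathrm d(P_{pq}\circ\pi)=0$ for every entry $P_{pq}$. The map $P\circ\pi$ has rank $m(n-m)\ge2$, so near each point two of the forms $\mathrm d(P_{pq}\circ\pi)$ are independent. This forces $\mathrm d\tau=0$. Therefore $\tau$ and $\nabla\psi-\tau P$ are constant. Since $P=\nabla\sum_{i\in\Gamma}\lambda_i$, we conclude that $\psi\in\mathcal F$.

**Part 4.** The map $K\mapsto-L_K$ is a representation of $\mathfrak{so}(n)$ on the finite-dimensional space $\mathcal F+\mathbb R\varphi$, and each $L_K$ maps this space into $\mathcal F$. For $n\ge3$, the algebra $\mathfrak{so}(n)$ is semisimple. By Weyl's theorem [19, Chapter III], every invariant subspace of a finite-dimensional representation then has an invariant complement. Each $L_K$ maps an invariant complement of $\mathcal F$ into its intersection with $\mathcal F$, which is zero.

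Thus there is an $\ell\in\mathcal F$ with $L_K(\varphi-\ell)=0$ for all $K$. Since $L_K$ annihilates constants and eigenvalues, we may take $\ell=\langle A,\cdot\rangle$. Then $\langle\nabla\varphi-A,[K,Y]\rangle=0$ for all $K$, which is the assertion. □

**Theorem 3.1** *Let $n\ge3$ and let $(\boldsymbol a,\boldsymbol b)$ be incomplete. Let $\varphi$ be locally Lipschitz on a region $\mathcal U$, with $\nabla\varphi$ being $(\boldsymbol a,\boldsymbol b)$-determined on $\mathcal U$. Then*
$$\varphi(Y)=\langle A,Y\rangle+g(\lambda(Y)),\qquad Y\in\mathcal U,\tag{10}$$
*where $\operatorname{Tr}(A)=0$ and $g$ is locally Lipschitz. Moreover, there are constants $c_i$ such that, for a.e. $x\in\Delta$,*
$$\partial_ig(x)=c_i\quad(i\notin\boldsymbol a),\qquad\partial_ig(x)=\partial_lg(x)\quad(i,l\notin\boldsymbol b).\tag{11}$$

*Proof.* Lemma 3.1 and Proposition 3.1 provide a matrix $A$ near each point of $\mathcal U\cap\mathcal R$. Only scalar matrices commute with all members of an open set, so $A$ is unique once we require $\operatorname{Tr}(A)=0$. Since $\mathcal U\cap\mathcal R$ is connected, one $A$ works everywhere. Lemma 2.2 now gives (10), and hence
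$$\nabla\varphi(Y)=A+\sum_j\partial_jg(\lambda(Y))E_j(Y)\tag{12}$$
whenever $Y\in\mathcal U\cap\mathcal R$ and $g$ is differentiable at $\lambda(Y)$.

Differentiate (12) along the two flows used in Lemma 3.1. The first gives $\partial_i\partial_jg=0$ for $i\notin\boldsymbol a$ and all $j$, so $\partial_ig$ is constant on the connected set $\Delta$. The second gives $(\partial_ig-\partial_lg)(u_iu_l^\top+u_lu_i^\top)=0$ for $i,l\notin\boldsymbol b$. This proves (11). □

## 4 Projections

We now answer the question of the introduction.

**Theorem 4.1** *Let $n\ge3$, let $\Omega\subseteq\mathbb S^n$ be nonempty and closed, let $\mathcal U$ be a region, and let $(\boldsymbol a,\boldsymbol b)$ be incomplete. Then $\mathbf\Pi_\Omega$ is $(\boldsymbol a,\boldsymbol b)$-determined on $\mathcal U$ if and only if $d_\Omega=d_{\Omega'}$ on $\mathcal U$ for a set $\Omega'$ of one of the following kinds:*

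(i) *an $(\boldsymbol a,\boldsymbol b)$-adapted spectral set;*

(ii) *a single point;*

(iii) *a nonempty closed subset of a line $A+\mathbb RI_n$, this being allowed only when $\boldsymbol a=[n]$.*

*In that case $\mathbf\Pi_\Omega=\mathbf\Pi_{\Omega'}$ a.e. on $\mathcal U$ and $\Omega\cap\mathcal U=\Omega'\cap\mathcal U$. In particular, $\Omega=\Omega'$ if $\mathcal U=\mathbb S^n$.*

*Proof.* **'If' part:** The distance functions have the same zeros in $\mathcal U$, and by (4) the projections agree a.e. there. So it suffices to treat $\Omega'$. Case (ii) is trivial, and in case (iii) the nearest points depend only on $\operatorname{Tr}(Y)$.

In case (i), problem (3) amounts to minimizing $\sum_{i\in\boldsymbol a}(\lambda_i(Y)-y_i)^2$ over $y\in\lambda(\Omega')$. The entries $y_i$ with $i\notin\boldsymbol b$ are equal, and $\sum_{i\notin\boldsymbol b}E_i=I_n-\sum_{i\in\boldsymbol b}E_i$. Hence a nearest point $\sum_iy_iE_i$ can be formed from $D(Y)$.

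**'Only if' part:** Apply Theorem 3.1 to $\varphi_\Omega$. Let $\Delta'\subseteq\Delta$ be the set of full measure on which $g$ is differentiable and (11) holds. Fix $x\in\Delta'$ and put $y:=\nabla g(x)$. For orthogonal $Q$ near $I_n$, formula (12) shows that
$$\Pi_\Omega\big(Q\operatorname{Diag}(x)Q^\top\big)=A+Q\operatorname{Diag}(y)Q^\top.\tag{13}$$
This point attains the maximum in (4). Comparing with (10), we get
$$\langle A,Q\operatorname{Diag}(y)Q^\top\rangle=\langle x,y\rangle-\tfrac12\|y\|_2^2-\tfrac12\|A\|_F^2-g(x).$$
The right-hand side does not depend on $Q$. By Lemma 2.1(ii), $A$ or $\operatorname{Diag}(y)$ is scalar.

**Case 1)** Suppose that $A\ne0$. Being traceless, $A$ is not scalar. So $\operatorname{Diag}(\nabla g(x))$ is scalar for every $x\in\Delta'$. By (12), the projection of a.e. $Y\in\mathcal U$ lies in $\Omega':=\Omega\cap(A+\mathbb RI_n)$. If $\boldsymbol a\ne[n]$, then (11) shows that this projection is one fixed point, and we let $\Omega'$ consist of that point instead. By continuity, $d_\Omega=d_{\Omega'}$ on $\mathcal U$.

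**Case 2)** Suppose that $A=0$. By (13), $\Omega$ contains a neighborhood of $\operatorname{Diag}(y)$ in its orbit, and $\operatorname{Diag}(y)$ is nearest to $\operatorname{Diag}(x)$. Since $x$ is strictly decreasing, Lemma 2.1(i) shows that $y$ is nonincreasing. Let $\mathcal Y$ be the closure of $\nabla g(\Delta')$, and put $\Omega':=\lambda^{-1}(\mathcal Y)$. This spectral set is adapted by (11).

The set $\operatorname{Diag}(\mathcal Y)$ lies in $\Omega$ and contains the projection of $\operatorname{Diag}(x)$ for every $x\in\Delta'$. Hence, for $Y\in\mathcal U$ with $\lambda(Y)\in\Delta'$, formulas (10) and (3) give
$$d_\Omega(Y)=d_\Omega(\Lambda(Y))=\min_{y\in\mathcal Y}\|\lambda(Y)-y\|_2=d_{\Omega'}(Y).$$
Continuity extends this equality to $\mathcal U$. □

**Corollary 4.1** *Let $\Omega\subseteq\mathbb S^n$ be closed and contain at least two points.*

(i) *Let $p,q\ge0$ and $p+q<n$. Then $\mathbf\Pi_\Omega$ is determined on $\mathbb S^n$ by the $p$ largest and $q$ smallest eigenpairs if and only if, for some $c\in\mathbb R$, the set $\Omega-cI_n$ is spectral and its members have at most $p$ positive and at most $q$ negative eigenvalues.*

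(ii) *Let $1\le k<n$. If $\Pi_\Omega(Y)$ is a.e. a function of $\Pi_{\mathbb S^n(k)}(Y)$, then $\Omega$ is spectral.*

*Proof.* (i) This is Theorem 4.1 with $\boldsymbol a=\boldsymbol b=[n]\setminus\{p+1,\dots,n-q\}$.

(ii) For $0\le p\le k$, let $\mathcal U_p$ consist of the matrices that have $k$ eigenvalues strictly larger in modulus than all the others, exactly $p$ of these being positive. Since $\lambda(\mathcal U_p)$ is convex, $\mathcal U_p$ is a region. The union of these regions has full measure. On $\mathcal U_p$, the truncation is a function of the $p$ largest and $k-p$ smallest eigenpairs. Theorem 4.1 gives
$$d_\Omega=d_{\Omega_p}\quad\text{on the closure of }\mathcal U_p,\tag{14}$$
where $\Omega_p$ is a point or an adapted spectral set.

For $p<k$, consider the spectrum with $p+1$ entries equal to $1$, $k-p$ entries equal to $-1$, and the rest zero. Keep one $1$ and one $-1$ fixed, and obtain a second spectrum by slightly increasing the modulus of a third entry. The two orbits are nonscalar, have different traces, and lie in the closures of both $\mathcal U_p$ and $\mathcal U_{p+1}$.

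Suppose that one of $\Omega_p,\Omega_{p+1}$ is a nonscalar point $A$. By Lemma 2.1(ii), $d_\Omega$ is not constant on the first orbit. So the other set is not spectral, and it is a point $A'$. By (14), $\langle A-A',\cdot\rangle$ has one constant value on both orbits. Lemma 2.1(ii) makes $A-A'$ scalar, and the different traces make it zero.

It follows that every $\Omega_p$ equals $\{A\}$, so $\Omega=\{A\}$, which is excluded. Hence every $\Omega_p$ is spectral. By (14), $d_\Omega$ is constant on orbits, so $\Omega$ is spectral. □

The same argument classifies the linear optimization oracles used in Frank–Wolfe methods.

**Corollary 4.2** *Let $\mathcal C\subset\mathbb S^n$ be nonempty, compact and convex, and let $(\boldsymbol a,\boldsymbol b)$ be incomplete. The map $Y\mapsto\operatorname{argmax}_{X\in\mathcal C}\langle Y,X\rangle$ is $(\boldsymbol a,\boldsymbol b)$-determined on $\mathbb S^n$ if and only if $\mathcal C$ is a translate of the convex hull of a compact $(\boldsymbol a,\boldsymbol b)$-adapted spectral set. In particular, the largest eigenpair suffices exactly for the translates of the sets $\{X\succeq0:\ t_1\le\operatorname{Tr}(X)\le t_2\}$ with $0\le t_1\le t_2$.*

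*Proof.* For sufficiency, maximize $\sum_{i\in\boldsymbol a}\lambda_i(Y)y_i$ over the spectra $y$ of the adapted set. By (2), $\sum_iy_iE_i$ is then optimal for the untranslated set.

For necessity, apply Theorem 3.1 to the support function of $\mathcal C$. The support function of $\mathcal C-A$ is $g\circ\lambda$, so $\mathcal C-A$ is spectral. For $x\in\Delta'$, the matrix $\operatorname{Diag}(\nabla g(x))$ maximizes $\langle\operatorname{Diag}(x),\cdot\rangle$ over this set. So $\nabla g(x)$ is nonincreasing by Lemma 2.1(i). Define $\Omega'$ as in Case 2) above. It is an adapted subset of $\mathcal C-A$ with the same support function a.e., and hence everywhere. Thus $\mathcal C-A$ is its convex hull.

Finally, for $\boldsymbol a=\boldsymbol b=\{1\}$, the compact adapted sets are $\{cI_n+tvv^\top:\|v\|_2=1,\ t\in T\}$ with $T\subset[0,\infty)$ compact. Their convex hulls have the stated form. □

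**Remark 4.1** (i) The assumption $n\ge3$ is necessary. For $n=2$, the nearer of $\operatorname{Diag}(1,0)$ and $\operatorname{Diag}(0,1)$ is decided by the sign of $Y_{11}-Y_{22}$, which $E_1(Y)$ determines. Gleason's theorem [20] has a similar exception, although we do not use it.

(ii) Theorem 4.1 concerns the information in a partial EVD. It gives no complexity bound for methods that also read the entries of $Y$.

**Example 4.1** Let $\Omega$ be the set of correlation matrices of rank at most $r$, where $2\le r<n$, and let $\mathcal U$ be any open ball meeting $\Omega$. The set $\Omega$ is connected, has more than one point, and has constant trace. So $\Omega\cap\mathcal U$ does not lie on a line parallel to $I_n$. It contains no open piece of an orbit either, by Lemma 2.1(ii) and the constraint $X_{11}=1$. Hence no incomplete EVD determines the projection on $\mathcal U$, however small the ball is.

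## 5 Two-Step Formulas

In this section, $1\le r<n$, the set $\mathcal C\subseteq\mathbb S^n$ is closed and convex, and $\Omega:=\mathbb S^n(r)\cap\mathcal C$. We do not assume that $\mathcal C$ is spectral. Besides (1), we consider the other formula appearing in [1],
$$\mathbf\Pi_{\mathbb S^n(r)\cap\mathcal C}(Y)=\Pi_{\mathcal C}\mathbf\Pi_{\mathcal L_r}(Y),\tag{15}$$
where $\mathbf\Pi_{\mathcal L_r}(Y)$ consists of the matrices $\sum_{i\le r}\lambda_i(Y)u_iu_i^\top$ over all EVDs of $Y$.

Below, $V$ ranges over the $n\times r$ matrices with orthonormal columns. For a nonempty closed convex set $\mathcal K\subseteq\mathbb R^r$ that is symmetric (invariant under permutations), put
$$\mathcal K_\flat:=\{V\operatorname{Diag}(y)V^\top:\ y\in\mathcal K,\ V^\top V=I_r\},$$
$$\mathcal K^\sharp:=\{Z\in\mathbb S^n:\ \lambda_T(Z)\in\mathcal K\text{ whenever }|T|=r\},$$
where $\lambda_T:=(\lambda_i)_{i\in T}$.

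**Lemma 5.1** (i) *Let $\mathcal K_\flat\subseteq\mathcal C$. Then*
$$\Pi_{\mathcal C}\big(V\operatorname{Diag}(x)V^\top\big)=V\operatorname{Diag}(\Pi_{\mathcal K}(x))V^\top\quad\text{for all }V\text{ and all }x\in\mathbb R^r\tag{16}$$
*if and only if $\mathcal C\subseteq\mathcal K^\sharp$. In that case $\Omega=\mathcal K_\flat$.*

(ii) *If the inclusion $\supseteq$ in (1), or in (15), holds for all $Y$, then so does equality.*

*Proof.* (i) By the variational inequality for projections, (16) means that
$$\langle x-\Pi_{\mathcal K}(x),\ \operatorname{diag}(V^\top ZV)-\Pi_{\mathcal K}(x)\rangle\le0$$
for all $x$, $V$ and $Z\in\mathcal C$. This holds for all $x$ exactly when $\operatorname{diag}(V^\top ZV)\in\mathcal K$. By Schur's theorem [14], the diagonal of $Z$ in any orthonormal basis is a convex combination of permutations of $\lambda(Z)$. So the last condition holds for all $V$ exactly when $Z\in\mathcal K^\sharp$. Finally, $\mathbb S^n(r)\cap\mathcal K^\sharp\subseteq\mathcal K_\flat$.

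(ii) Let $W\in\mathbf\Pi_\Omega(Y)$. For $0<s<1$, it is the unique nearest point to $Y_s:=(1-s)Y+sW$. Hence $W=\Pi_{\mathcal C}(X_s)$ for a truncation $X_s$ of $Y_s$. Both truncation maps are locally bounded and have closed graphs. Letting $s\to0$ along a subsequence gives $W=\Pi_{\mathcal C}(X)$ for a truncation $X$ of $Y$. □

**Theorem 5.1** *Let $n\ge3$, and let $\Omega$ contain at least two points. Then (1) holds for all $Y$ if and only if $\mathcal K_\flat\subseteq\mathcal C\subseteq\mathcal K^\sharp$ for a closed convex symmetric set $\mathcal K\subseteq\mathbb R^r$ with the following property:*

(S) *changing the sign of an entry of smallest modulus maps every point of $\mathcal K$ into $\mathcal K$.*

*Proof.* **'If' part:** By Lemma 5.1(i), $\Omega=\mathcal K_\flat$. The function $\gamma(x):=\frac12\|x\|_2^2-\frac12d_{\mathcal K}(x)^2$ is convex and symmetric. We first show that
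$$\gamma(x',t)=\gamma(x',-t)\quad\text{whenever }|t|\le|x_i'|\text{ for all }i.\tag{17}$$

Put $x:=(x',t)$ and $y:=\Pi_{\mathcal K}(x)$. Suppose that $\mu:=\min_i|y_i|<|y_r|$. Let $J:=\{i:|y_i|=\mu\}$ and $s:=\operatorname{sign}(y_r)$. We modify $y$ in three steps, each of which stays in $\mathcal K$.

First, use (S) to set the entries in $J$ to $s\mu$. Second, take a convex combination of this vector with its images under the transpositions $(i\ r)$, $i\in J$. For small $\varepsilon>0$, this makes the entries in $J$ equal to $s(\mu+\varepsilon)$ and the last entry equal to $s(|y_r|-|J|\varepsilon)$. The entries in $J$ still have the smallest modulus. Third, use (S) to give them the signs of the corresponding $x_i$.

The modified coordinates contribute
$$\sum_{i\in J}(|x_i|-\mu-\varepsilon)^2+(st-|y_r|+|J|\varepsilon)^2$$
to the squared distance from $x$. At $\varepsilon=0$, this is at most their contribution for $y$, and its derivative is
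$$2\sum_{i\in J}\big((\mu-|y_r|)+(st-|x_i|)\big)<0.$$
This contradicts the optimality of $y$. Hence $y_r$ has the smallest modulus, and (S) gives $d_{\mathcal K}(x',-t)\le d_{\mathcal K}(x',t)$. Exchanging $t$ and $-t$ proves (17).

Next, (3) gives
$$d_\Omega(Y)^2=\|Y\|_F^2-2\max_{|T|=r}\gamma(\lambda_T(Y)).$$
We claim that the maximum is attained by every $T$ indexing $r$ eigenvalues of largest modulus. By continuity, we may assume that the moduli are distinct and nonzero. For any other $T$, replace the entry $t$ of smallest modulus by an omitted eigenvalue $t'$ with $|t'|>|t|$. The convex function $\gamma(x',\cdot)$ has equal values at $\pm t$, so this exchange does not decrease $\gamma$. Finitely many exchanges prove the claim.

By (16), the two-step point built from such a $T$ lies in $\Omega$, at squared distance $\|Y\|_F^2-2\gamma(\lambda_T(Y))$ from $Y$. So it is a nearest point, and Lemma 5.1(ii) gives (1).

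**'Only if' part:** By Corollary 4.1(ii), $\Omega$ is spectral. The set $\mathbf\Pi_\Omega(0)=\{\Pi_{\mathcal C}(0)\}$ is then spectral as well. Its element is scalar and has rank less than $n$, so $0\in\Omega$. The set
$$\mathcal K:=\{y\in\mathbb R^r:\ \operatorname{Diag}(y,0)\in\mathcal C\}\tag{18}$$
is closed, convex and symmetric, and $\Omega=\mathcal K_\flat$.

Evaluating (14) with $k=r$ at $Y=0$ gives $0\in\Omega_p$. Thus $\Omega_p$ is spectral, and its eigenvalues with discarded indices vanish. By Theorem 4.1 and (3), for a.e. $Y$ with truncation $V\operatorname{Diag}(x)V^\top$,
$$\Pi_{\mathcal C}\big(V\operatorname{Diag}(x)V^\top\big)=\Pi_\Omega(Y)=V\operatorname{Diag}(y)V^\top$$
for some $y\in\mathcal K$. Since $\mathcal K_\flat\subseteq\mathcal C$, necessarily $y=\Pi_{\mathcal K}(x)$. These pairs $(V,x)$ are dense, so (16) holds by continuity. Hence $\mathcal C\subseteq\mathcal K^\sharp$.

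Finally, let $y\in\mathcal K$ have its smallest modulus at $y_r$, and obtain $\tilde y$ by changing that sign. The matrix $\operatorname{Diag}(y,-y_r,0,\dots,0)$ has one truncation that retains $y$ and one that retains $\tilde y$. By (16), the resulting squared distances are $y_r^2$ and $y_r^2+d_{\mathcal K}(\tilde y)^2$. They are equal by (1), so $\tilde y\in\mathcal K$. □

**Theorem 5.2** *Let $n\ge3$, and let $\Omega$ contain at least two points. Then (15) holds for all $Y$ if and only if $\mathcal K_\flat\subseteq\mathcal C\subseteq\mathcal K^\sharp$ for a closed convex symmetric set $\mathcal K\subseteq\mathbb R^r_+$.*

*Proof.* If $\mathcal K\subseteq\mathbb R^r_+$, then $\lambda(\mathcal K_\flat)\subseteq\mathcal K\times\{0\}$. Whenever $(x,V)$ lists $r$ largest eigenpairs of $Y$, formula (3) therefore gives
$$V\operatorname{Diag}(\Pi_{\mathcal K}(x))V^\top\in\mathbf\Pi_{\mathcal K_\flat}(Y).\tag{19}$$
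Sufficiency follows from (19) and Lemma 5.1.

Conversely, assume (15). By Corollary 4.1(i), some $\Omega-cI_n$ is a spectral set of positive semidefinite matrices of rank at most $r$. As above, $0\in\Omega$, so $c=0$. Thus $\Omega=\mathcal K_\flat$ with $\mathcal K\subseteq\mathbb R^r_+$ given by (18). Any pair $(x,V)$ lists the $r$ largest eigenpairs of $V\operatorname{Diag}(x)V^\top-t(I_n-VV^\top)$ for large $t$. So (15) and (19) imply (16), and $\mathcal C\subseteq\mathcal K^\sharp$. □

**Remark 5.1** The proof shows that (15) forces $0\in\mathcal C$. Hence (15) fails for the spectrahedron, although it is stated for that set in [1, Eq. (32)]. Indeed, at $Y=0$ its right-hand side is $I_n/n$, which has rank $n$. The valid formula is (19) with $\mathcal K$ the simplex in $\mathbb R^r$, as in [6].

**Example 5.1** Let $0<t<1$ and
$$\mathcal C:=\{X\in\mathbb S^n:\ \|X\|_F\le1,\ X\succeq-tI_n\}.$$
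This set is neither sign-invariant nor contained in the positive semidefinite cone. The only candidate for $\mathcal K$ is (18), namely $\{y:\|y\|_2\le1,\ \min_iy_i\ge-t\}$, and it satisfies $\mathcal K_\flat\subseteq\mathcal C\subseteq\mathcal K^\sharp$.

Every point of $\mathcal K$ has an entry of modulus at most $1/\sqrt r$, so (S) holds when $t\ge1/\sqrt r$. For smaller $t$, it fails at $(1,\dots,1)/\sqrt r$. Therefore (1) holds for all $Y$ exactly when $t\ge1/\sqrt r$.

## 6 Approximate Projections

By Corollary 4.1(ii), no truncation rank $k<n$ gives exact projections onto a nonspectral closed set with at least two points. We now find the worst possible loss. The comparison function $h$ below follows the idea of [12,13], and the order $k\sim r/\varepsilon^2$ already appears in [12] for related problems. What we add is the optimal factor for arbitrary subsets of $\mathbb S^n(r)$.

**Theorem 6.1** *Let $1\le r\le k<n$ and $\rho^*:=\sqrt{1+r/k}+\sqrt{r/k}$.*

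(i) *Let $\Omega\subseteq\mathbb S^n(r)$ be nonempty and closed. If $Y_k\in\mathbf\Pi_{\mathbb S^n(k)}(Y)$ and $W\in\mathbf\Pi_\Omega(Y_k)$, then $\|Y-W\|_F\le\rho^*d_\Omega(Y)$.*

(ii) *Let $n\ge k+r$ and $\rho<\rho^*$. There are a line segment $\mathcal C$, with $\Omega:=\mathbb S^n(r)\cap\mathcal C$ nonempty, and matrices $Y^+,Y^-$ with the same unique projection onto $\mathbb S^n(k)$, such that no $W\in\Omega$ satisfies $\|Y^\pm-W\|_F\le\rho\,d_\Omega(Y^\pm)$ for both signs.*

*Proof.* Put $b:=\sqrt{1+k/r}$, so that $(\rho^*)^2=(b+1)/(b-1)$.

(i) Let $N:=Y-Y_k$, and let $\sigma$ be its spectral norm. The eigenvalues of $Y_k\pm bN$ consist of $k$ retained eigenvalues, each of modulus at least $\sigma$, and the discarded ones multiplied by $\pm b$. Delete any $r$ of them, say $s$ from the second group. Let $\nu\le s\sigma^2$ be the sum of squares of the corresponding $s$ eigenvalues of $N$. Since $k-r+s\ge ks/r$, the remaining sum of squares is at least
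$$(k-r+s)\sigma^2+b^2(\|N\|_F^2-\nu)\ge\tfrac kr\|N\|_F^2.$$
By the Eckart–Young theorem, every $Z\in\mathbb S^n(r)$ thus satisfies
$$\|Y_k\pm bN-Z\|_F^2\ge(b^2-1)\|N\|_F^2.$$

Put $h(Z):=\|Y_k-Z\|_F^2+\|N\|_F^2$. Expanding the square and using $\langle Y_k,N\rangle=0$, we get $2|\langle N,Z\rangle|\le h(Z)/b$. Since $\|Y-Z\|_F^2=h(Z)-2\langle N,Z\rangle$, it follows that
$$(1-1/b)\,h(Z)\le\|Y-Z\|_F^2\le(1+1/b)\,h(Z).$$
The point $W$ minimizes $h$ over $\Omega$, which proves (i).

(ii) Take orthogonal projectors $P_1,P_2$ of ranks $k,r$ with $P_1P_2=0$. For $0<\theta<1$, the matrices $Y^\pm:=P_1\pm\theta P_2$ have the unique truncation $P_1$. Each of the points $\pm bP_2$ is the farther one for one of $Y^\pm$. The ratio of the squared distances is
$$\frac{k+r(b+\theta)^2}{k+r(b-\theta)^2}\ \longrightarrow\ \frac{b+1}{b-1}\qquad(\theta\to1).$$
Fix $\theta$ so that the ratio of the distances exceeds $\rho$.

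These strict inequalities persist if $-bP_2$ is replaced by $-bP_2'$, where $P_2'$ is a nearby projector of rank $r$. Since $n\ge2r$, we can choose the ranges of $P_2$ and $P_2'$ to intersect trivially. Let $\mathcal C$ be the segment from $bP_2$ to $-bP_2'$. Its points other than the endpoints have rank $2r$, so $\Omega$ consists of the two endpoints. □

## 7 Conclusions

We have determined, for $n\ge3$, all closed sets whose projection can be recovered from an incomplete EVD. Apart from subsets of lines parallel to the identity, they are spectral. This led to necessary and sufficient conditions for the two-step formulas of [1] whenever $r<n$ and the feasible set has at least two points. We also found the optimal approximation factor for truncation to rank $k\ge r$ when $n\ge k+r$. Two questions are not settled here: the corresponding classification for rectangular matrices, and a quantitative version of Theorem 4.1 for nearly exact projections.
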